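# DETERMINISTIC PRODUCTION PLANNING: A SIMPLER PROOF OF NP-HARDNESS

Claude

*Autonomous unpublished manuscript*

Florian, Lenstra and Rinnooy Kan showed that single-product production planning is *NP*-hard, even for equal demands and zero storage costs, in three cases: arbitrary costs without set-up costs or capacity limits, concave costs with arbitrary capacity limits but no set-up costs, and convex costs with unit set-up costs but no capacity limits. A simpler proof is given. It retains their reduction from the knapsack problem but treats all periods alike. All three cases then follow from one inequality, and neither plans nor instances have to be transformed.

(INVENTORY/PRODUCTION—DETERMINISTIC MODELS; COMPUTATIONAL COMPLEXITY)

## 1. Introduction

We are concerned with planning the production of one product over finitely many periods. Known demands must be met without backlogging, and the sum of production and storage costs is to be minimized. Florian, Lenstra and Rinnooy Kan [5] proved that the versions of this problem in Table 1 are *NP*-hard, even if demands are equal and storage is free. In this note we simplify the proof of that theorem. The algorithms discussed in [5] are not our subject.

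**TABLE 1.** *Cases That Are NP-Hard for Equal Demands and Zero Storage Costs*

| cost functions | set-up costs | capacity limits | proved in |
|---|---|---|---|
| arbitrary | zero | infinite, equal or arbitrary | Proposition 2(a) |
| concave | zero or arbitrary | arbitrary | Proposition 2(b) |
| convex or arbitrary | equal or arbitrary | infinite, equal or arbitrary | Proposition 2(c) |

The proof in [5] builds an instance that has both set-up costs and capacity limits. Each knapsack item becomes a period whose cost equals the amount produced when the period is idle or at capacity, and exceeds that amount otherwise. An opening period supplies all demands but the last. We take over these ideas. The proof in [5] needs three further steps:

(i) the opening period has a cost function of its own, and an exchange argument is needed to assume that it produces at capacity;

(ii) for the cases without set-up costs, the cost functions are altered so as to absorb them;

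(iii) for the cases without capacity limits, those limits are simulated by prohibitive costs.

We dispense with all three. The opening period becomes just one more item, and each period pays for its output plus a surcharge that vanishes only at zero and at the size of its item. Any positive surcharge already breaks the cost threshold, so nothing has to be made prohibitive. A unit set-up cost is simply the limit at zero of the surcharge $|1-x/a|$, where $a$ is the item size.

Penalties that vanish at two points are an old device for encoding a binary choice. See Sahni [8] and, for separable concave minimization under a single equation, Eisenbrand *et al.* [3, Proposition 101]. Our contribution is limited to arranging this device so that steps (i)–(iii) disappear.

In §2 we give the complete proof. In §§3 and 4 we relate it to other work on concave and convex costs.

## 2. General Case

We use the model of [5], with periods $0,\ldots,t$. Period $i$ has an integer demand $r_i$ and a capacity limit $c_i$, which is an integer or $\infty$. Its production cost is $p_i(0)=0$ and $p_i(x)=b_i+p_i'(x)$ for $x>0$. Here $b_i\ge 0$ is the set-up cost, and $p_i'$ is continuous, nondecreasing and linear between consecutive integers, with $p_i'(0)=0$. The terms *concave* and *convex* refer to $p_i'$.

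A plan $x_0,\ldots,x_t$ has inventories $I_i=\sum_{j=0}^{i}(x_j-r_j)$. It is *feasible* if

$$0\le x_i\le c_i,\quad I_i\ge 0\quad (i=0,\ldots,t),\qquad I_t=0. \tag{1}$$

Storage is free throughout, so the plan costs $\sum_{i=0}^t p_i(x_i)$. The proof is the same whether the $x_i$ are real or integer.

The only result we use is the *NP*-completeness of the following problem [6]:

> KNAPSACK: For positive integers $a_1,\ldots,a_t,A$, decide whether some subset of $a_1,\ldots,a_t$ has sum $A$.

We may suppose that all these numbers are even, by doubling them. We may also suppose that $a_1+\cdots+a_t\ge A$, since the answer is otherwise negative; this merely ensures that our instances have a feasible plan. We add one item,

$$a_0=tA.$$

**PROPOSITION 1.** *For $i=0,\ldots,t$, let $r_i=A$ and $c_i\ge a_i$, and suppose that on $0\le x\le c_i$*

$$p_i(x)\ge x,\quad\text{with equality exactly for } x\in\{0,a_i\}. \tag{2}$$

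*Then the answer to KNAPSACK is affirmative if and only if some feasible plan costs at most $(t+1)A$.*

**PROOF.** Every feasible plan produces $(t+1)A$ units in total. By (2), it costs at most $(t+1)A$ if and only if $x_i\in\{0,a_i\}$ for all $i$.

A plan of this form is feasible if and only if

$$x_0=tA,\qquad x_1+\cdots+x_t=A.$$

Indeed, $I_0\ge0$ rules out $x_0=0$, and $I_t=0$ then gives the second equation. Conversely, $x_0=tA$ covers the first $t$ demands, and the second equation gives $I_t=0$. Finally, solving that equation with $x_i\in\{0,a_i\}$ is the KNAPSACK problem. Q.E.D.

**PROPOSITION 2** (Florian, Lenstra and Rinnooy Kan [5]). *With equal demands and zero storage costs, production planning is NP-hard under each of the following restrictions:*

(a) *the cost functions are arbitrary, and there are neither set-up costs nor capacity limits;*

(b) *the cost functions are concave, there are no set-up costs, and the capacity limits are arbitrary;*

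(c) *the cost functions are convex, every set-up cost is 1, and there are no capacity limits.*

**PROOF.** For $i=0,\ldots,t$, let $r_i=A$ and $p_i(0)=0$, and for $x>0$ define

$$
\begin{array}{lll}
\text{(a)} & p_i(x)=x+\min\{x,\,|x-a_i|\}, & c_i=\infty;\\[3pt]
\text{(b)} & p_i(x)=x+\min\{x,\,a_i-x\}, & c_i=a_i;\\[3pt]
\text{(c)} & p_i(x)=x+|1-x/a_i|, & c_i=\infty.
\end{array}
$$

In each case the term added to $x$ is positive on $0<x\le c_i$, except at $x=a_i$, where it is zero. Thus (2) holds.

The functions are of the required types:

- In (a), $b_i=0$ and the slopes are $2,0,2$.
- In (b), $b_i=0$ and the slopes are $2,0$, so $p_i'$ is concave.
- In (c), $b_i=1$ and the slopes are $1-1/a_i,\ 1+1/a_i$, so $p_i'$ is convex.

All slopes are nonnegative, and they change only at the integers $a_i/2$ and $a_i$. The instances can be written down in polynomial time, and Proposition 1 applies. Q.E.D.

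Proposition 2 contains the assertions of both propositions of [5]. It also covers all of Table 1, since a common capacity limit of $(t+1)A$ excludes no feasible plan.

## 3. Concave Costs

With concave costs, the problem is solvable in polynomial time if the capacities are infinite (Wagner and Whitin [9]) or equal (Florian and Klein [4]). Unless $P=NP$, the unequal capacities in (b) are therefore unavoidable. So is the second linear piece of the cost functions, since with one piece the instances would be linear programs.

For capacitated problems with set-up costs and linear production costs, many hard special cases were identified by Bitran and Yanasse [2]. The familiar textbook argument (cf. [7]) places all demand in the last period and reads the capacities and set-up costs as the data of a knapsack problem. It is very short, but it gives neither equal demands nor case (c).

Proposition 1 also yields the two results of this type in [5], again for equal demands and zero storage costs. Let $c_i=a_i$, and for $0<x\le a_i$ take either

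$$p_i(x)=1+(1-1/a_i)x\qquad\text{or}\qquad p_i(x)=a_i.$$

Both choices satisfy (2). The first is the function that [5] uses for $i\ge1$, and it shows *NP*-hardness for unit set-up costs and linear production costs. The second shows *NP*-hardness when set-up costs are the only costs, which is stated without a detailed proof in [5, §3].

## 4. Convex Costs

The function in (c) is the first of the two functions above, continued beyond $a_i$ by changing the sign of its surcharge. Its slope rises by only $2/a_i$, and this suffices to make a capacity limit unnecessary. Some rise is needed unless $P=NP$, since linear costs with set-up costs and no capacity limits can be handled by the algorithm of [9].

Agnetis, Grande and Pacifici [1] proved a related hardness result for allocating a single demand among uncapacitated resources with fixed plus quadratic costs. Their reduction uses unequal fixed costs and solves the Karush–Kuhn–Tucker conditions for each set of active resources. In our proof, inequality (2) takes the place of that computation.

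## 5. Summary

We have derived the three *NP*-hardness results of [5], for equal demands and zero storage costs, from one observation: if output costs at least one per unit, with equality only for prescribed lot sizes, then a plan that attains the obvious lower bound is a choice of lots. The original proof was already short, and its main idea is retained. What has been removed is the separate treatment of the opening period and both transformations of the constructed instance.
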